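# The star forest polytope of 4-cactus graphs: a counterexample and a corrected description

Claude

*Autonomous unpublished manuscript*

**Abstract.** The star forest polytope $SFP(G)$ is the convex hull of the incidence vectors of the star forests of a graph $G$. A recent paper states that, when $G$ is a 4-cactus, $SFP(G)$ is described by the non-negativity inequalities and a family of inequalities with 0/1 coefficients, the $M$-cactus inequalities. This statement is false, already for a triangle with one pendant edge.

We replace it by a description that holds for every 4-cactus, using a parametrized family of *weighted* $M$-cactus inequalities. The proof is short and uses no outside result beyond linear programming duality. We also show that facet coefficients can be exponentially large, and we determine the connected 4-cactus graphs for which 0/1 coefficients suffice.

**Keywords:** Star forest · Polyhedral combinatorics · Cactus graph · Extended formulation

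## 1 Introduction

A *star forest* of a graph $G=(V,E)$ is a set of edges forming node-disjoint stars. Equivalently, it contains no triangle and no path with three edges. Finding a star forest of maximum weight is NP-hard, and the problem has applications to genomic sequence alignment [7].

Earlier work treats graphs with a tree-like structure. The problem is solvable in linear time on trees [7] and on cactus graphs [8]. Aider et al. [1] described $SFP(G)$ for trees, by the $M$-tree inequalities, and for cycles. The main theorem of Nguyen, Nguyen, Nguyen and Vu [9, Theorem 3] asserts that the non-negativity and $M$-cactus inequalities describe $SFP(G)$ for every 4-cactus.

Our aim was a simpler proof of that theorem. **No proof exists, because the theorem is false as stated** (Theorem 1). We prove instead that a weighted version holds for every 4-cactus (Theorem 3). The weighted family is given by explicit linear conditions on its parameters, and we do not determine all of its facet-defining members. We also identify the connected 4-cactus graphs for which the original statement survives (Theorem 4).

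The closest earlier work to our method is that of Baïou and Barahona [2,3], who used facility location to obtain an extended formulation for the dominating set polytope of a cactus. Our auxiliary system is the facility location relaxation together with cycle inequalities of the kind they introduced, and we claim no novelty for it. We prove directly what we need about it. Gluing solutions at a cut node is a standard device (see [5,6]), and so is projecting by duality [4].

Section 2 gives the counterexample and introduces the weighted inequalities. Section 3 proves the complete description and then treats the 0/1 case. Section 4 concludes.

We end this section with notation. Graphs are finite and simple. A *4-cactus* is a graph in which every edge lies on at most one cycle and every cycle has length 3 or 4. Its blocks are thus edges, triangles and 4-cycles, apart from isolated nodes. We write $x(S)=\sum_{e\in S}x_e$, and call $x(S)\le b$ a *0/1 inequality*. A star forest is *tight* for an inequality if it satisfies it with equality.

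The polytope $SFP(G)$ contains $0$ and the unit vectors, so it is full-dimensional. Hence a valid inequality defines a facet exactly when every equation satisfied by all its tight star forests is a multiple of it. Moreover, every description of $SFP(G)$ contains a positive multiple of each facet-defining inequality.

Each edge $vw$ gives two *arcs*, $(v,w)$ and $(w,v)$. The arc $(v,w)$ has *tail* $v$ and *head* $w$. An *oriented star forest* is a set of arcs in which the tails are distinct and no tail is a head. Its underlying edges form a star forest. Every star forest arises in this way, by directing its edges from leaves to centers.

## 2 Valid inequalities for $SFP(G)$: weighted $M$-cactus inequalities

We first recall the inequalities of [9].

**Definition 1 ($M$-cactus).** An *$M$-cactus* is a cactus in which each node on a 3-cycle or 4-cycle has at most one pendant neighbor, and each other non-pendant node has exactly one. An $M$-cactus $\tau$ in $G$ gives the *$M$-cactus inequality* $x(\tau)\le |M|$, where $M$ is a certain subgraph of $\tau$ whose components are paths with one or two edges.

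The precise choice of $M$ will not matter. We use only that these are 0/1 inequalities, and that they include the following two kinds.

- For a 3-cycle or 4-cycle $C$, the inequality $x(C)\le2$.
- For an *$M$-tree* $\tau$, the inequality $x(\tau)\le|M|$. Here $\tau$ is obtained from a tree with at least one node, its *core*, by attaching one new pendant edge at each node, and $M$ is the set of attached edges.

The *paw* is the 4-cactus formed by a triangle $123$ and a pendant edge $11'$.

**Theorem 1.** *The star forest polytope of the paw is not described by the non-negativity inequalities and any family of 0/1 inequalities. In particular, Theorem 3 of [9] is false.*

*Proof.* The maximal star forests of the paw are
$$\{11',12,13\},\qquad \{11',23\},\qquad \{12,23\},\qquad \{13,23\}.$$
Hence the inequality
$$x_{11'}+x_{12}+x_{13}+2x_{23}\le 3 \tag{1}$$
is valid. It is violated by the point $\bar x$ with $\bar x_{11'}=\bar x_{12}=\bar x_{13}=\frac12$ and $\bar x_{23}=1$.

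However, $\bar x$ satisfies every valid 0/1 inequality $x(S)\le b$:

- If $|S|\le1$, then $\bar x(S)\le|S|\le b$.
- If $|S|\in\{2,3\}$, then $\bar x(S)\le2\le b$, since any two edges form a star forest.
- If $|S|=4$, then $\bar x(S)=\frac52<3\le b$. $\square$

The argument in [9] relies on its Lemma 2, which says that all maximal star forests of an $M$-cactus have the same size. The paw is an $M$-cactus, and the list above refutes that lemma too.

We now define the larger family. In an $M$-tree, each core node contributes one unit to the right-hand side and assigns it to one incident edge. We let a node contribute any amount and divide it among its edges, and we add a term for 4-cycles.

**Definition 2 (weighted $M$-cactus inequality).** A *weighting* of a 4-cactus $G$ consists of non-negative numbers $u_v$ on the nodes, $\mu(v,w)$ on the arcs and $\theta_e$ on the edges, with $\theta_e=0$ unless $e$ lies on a 4-cycle, such that

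- **(W1)** $\sum_{v}\mu(v,w)\le u_w$ for every node $w$;
- **(W2)** $\theta_{pq}\le\theta_{rs}+\mu(r,s)+\mu(s,r)$ whenever $pq$ and $rs$ are opposite edges of a 4-cycle.

The *price* of an arc $(v,w)$ is
$$c(v,w)=u_v+\mu(v,w)+\begin{cases}\theta_{vw}+\theta_{vt}&\text{if $vw$ and $vt$ are the two edges at $v$ of a 4-cycle,}\\ 0&\text{if $vw$ lies on no 4-cycle.}\end{cases}$$
The associated *weighted $M$-cactus inequality* is
$$\sum_{vw\in E}a_{vw}\,x_{vw}\le u(V)+\theta(E),\qquad\text{where } a_{vw}=\min\{c(v,w),\,c(w,v)\}. \tag{2}$$

Here are three examples. Parameters that are not mentioned are zero.

- On an $M$-tree, take $u_v=\mu(v',v)=1$ for each core node $v$ with attached edge $vv'$. This gives the $M$-tree inequality.
- On a 4-cycle $C=1234$, take $\theta_{12}=\theta_{34}=1$. This gives $x(C)\le2$.
- On the paw, take $u_1=u_2=u_3=1$ and $\mu(1',1)=\mu(2,3)=\mu(3,2)=1$. This gives (1).

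**Theorem 2.** *For every 4-cactus $G$, the weighted $M$-cactus inequalities are valid for $SFP(G)$.*

*Proof.* Let $Z$ be an oriented star forest. It suffices to show that the prices of its arcs sum to at most $u(V)+\theta(E)$.

A 4-cycle $C$ carries at most two arcs of $Z$. Unless two of their tails are adjacent on $C$, their $\theta$-terms sum to at most $\theta(C)$. Otherwise we may write $C=pqrs$ so that the arcs are $(p,s)$ and $(q,r)$. By (W2), their $\theta$-terms then sum to
$$\theta(C)+\theta_{pq}-\theta_{rs}\le\theta(C)+\mu(r,s)+\mu(s,r).$$
The arcs $(r,s)$ and $(s,r)$ are not in $Z$, and each enters a head of $Z$.

The cycles are edge-disjoint. Hence the total price is at most $\theta(E)$, plus the sum of $u$ over the tails of $Z$, plus the sum of $\mu$ over all arcs entering heads of $Z$. By (W1), the last sum is at most the sum of $u$ over the heads. No tail is a head, so the bound follows. $\square$

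The next result, which is not needed later, shows that no fixed finite set of coefficient values can repair the theorem of [9].

**Proposition 1.** *For every $k\ge0$ there is a 4-cactus $G_k$ with $3k+2$ nodes such that a facet-defining inequality of $SFP(G_k)$ has both $1$ and $2^k$ among its coefficients.*

*Proof.* We construct $G_k$ inductively, together with:

- a weighting whose inequality $a^Tx\le b$ defines a facet;
- a node $w$ with $u_w=t:=2^k$;
- a tight star forest $F$ in which $w$ is a center;
- a star forest $F^0$ that avoids $w$ and has weight $b-t$.

For $k=0$, take a single edge $ww'$ with $u_w=\mu(w',w)=1$, and let $F=\{ww'\}$ and $F^0=\emptyset$.

To form $G_{k+1}$, add nodes $v,s,s'$ and edges $vw,vs,ws,ss'$. Set $u_v=2t$ and $u_s=\mu(w,v)=\mu(s,v)=\mu(s',s)=t$, with all other new parameters zero. The old coefficients are unchanged. The new ones are $a_{vw}=a_{vs}=2t$ and $a_{ws}=a_{ss'}=t$, and the right-hand side is $b+3t$.

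The star forest $F'\cup\{vs,ss'\}$ is tight for every tight $F'$ in $G_k$. So are
$$F\cup\{vw,ss'\},\quad F\cup\{vw,ws\},\quad F^0\cup\{vw,vs\},\quad F^0\cup\{vs,ws,ss'\}.$$
Suppose all of these satisfy $g^Tx=g_0$. The first family gives $g=\lambda a$ on $G_k$ for some $\lambda$. Comparing $F\cup\{vs,ss'\}$ and the four displayed forests consecutively gives
$$g_{vs}=g_{vw},\qquad g_{ss'}=g_{ws},\qquad \lambda t+g_{ws}=g_{vs},\qquad g_{vw}=g_{ws}+g_{ss'}.$$
Thus $g=\lambda a$ on all of $G_{k+1}$, and the new inequality defines a facet. The induction continues with $v$, $F^0\cup\{vw,vs\}$ and $F\cup\{ss'\}$ in place of $w$, $F$ and $F^0$. $\square$

## 3 Complete description of $SFP(G)$ for 4-cactus graphs

Throughout this section $G$ is a 4-cactus. We use non-negative variables $y_v$ for the nodes and $z(v,w)$ for the arcs. Think of $y_v$ as the probability that $v$ is a center, and of $z(v,w)$ as the probability that $v$ is a leaf attached to $w$. For a subgraph $H$, put
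$$\ell_H(v)=\sum_{w:\,vw\in E(H)}z(v,w),\qquad\text{and put}\qquad x_{vw}=z(v,w)+z(w,v).$$
Consider the system
$$y_v+\ell_G(v)\le1\qquad\text{for every node } v, \tag{3}$$
$$z(v,w)\le y_w\qquad\text{for every arc }(v,w), \tag{4}$$
$$x(C)\le2\qquad\text{for every 4-cycle } C, \tag{5}$$
$$\ell_C(p)+\ell_C(q)+z(r,s)\le1+y_s\qquad\text{for every arc $(r,s)$ of a 4-cycle } C, \tag{6}$$
where $pq$ denotes the edge of $C$ opposite to $rs$. Inequality (6) reflects the fact that if $p$ and $q$ are both leaves along $C$, then $r$ and $s$ are both centers.

Fix a solution $(y,z)$. We say that a random oriented star forest of a subgraph $H$ *fits* if

- it uses each edge $e$ of $H$ with probability $x_e$;
- each node $v$ of $H$ is a tail with probability $\ell_H(v)$, and a head with probability at most $y_v$.

**Lemma 1.** *Every block $B$ of $G$ has a random oriented star forest that fits.*

*Proof.* **Case 1: $B$ is an edge or a triangle.** Let $h_i$ be the largest value of $z$ on an arc of $B$ entering $i$. Then $h_i\le y_i$ by (4).

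Suppose that $\sum_ih_i\le1$. Select at most one node, choosing $i$ with probability $h_i$. Then take each arc $(j,i)$ of $B$ with conditional probability $z(j,i)/h_i$. The result fits, so it remains to arrange that $\sum_i h_i\le1$.

For an edge $ij$ we have $h_i+h_j=z(j,i)+z(i,j)\le y_i+\ell_B(i)\le1$.

For a triangle, choose an arc of largest value entering each node. If two chosen arcs are reverses of each other, we can name the three arcs $(j,i),(i,j),(i,k)$. Their values sum to at most $y_i+\ell_B(i)\le1$.

Otherwise the chosen arcs form a directed triangle. Decrease $z$ on these arcs and increase it on their reverses, all by the same amount, until the two arcs entering some node first have equal values. This preserves $x$, $\ell_B$ and the bounds $0\le z(v,w)\le y_w$, so it does not change what it means to fit. Switching the choice at that node puts us in the previous situation.

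**Case 2: $B$ is a 4-cycle $1234$.** Indices are taken modulo 4. Put
$$\alpha_i=\max\{0,\;z(i-1,i)+z(i+1,i)-y_i\},\qquad \beta_i=\min\{z(i-1,i),\;z(i+1,i)\},$$
$$\delta_i=x_{i-1,i}+x_{i,i+1}-1.$$
By (4), $\alpha_i\le\beta_i$.

We claim that $\delta_i\le\beta_i-\alpha_{i+2}$. By symmetry, take $i=2$ and $\beta_2=z(1,2)$. Then
$$\delta_2-\beta_2=\ell_B(2)+z(3,2)-1\le0$$
by (3) and (4), and
$$\delta_2-\beta_2+z(1,4)+z(3,4)-y_4=\ell_B(2)+\ell_B(3)+z(1,4)-y_4-1\le0$$
by (6). These two inequalities prove the claim.

The interval $[\delta_i,-\delta_{i+2}]$ is non-empty by (5). By the claim for $i$ and $i+2$, it meets $[\alpha_i-\beta_{i+2},\;\beta_i-\alpha_{i+2}]$. Applying this for $i=1,2$, we find numbers $\pi_i\in[\alpha_i,\beta_i]$ with
$$\pi_i-\pi_{i+2}\ge\delta_i\qquad(i=1,\dots,4). \tag{7}$$

Give each arc $(j,i)$ the residual value $z(j,i)-\pi_i\ge0$. Let $\rho_e$ be the sum of the residual values of the two arcs of the edge $e$. We use the following mutually exclusive alternatives.

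- For each $i$, with probability $\pi_i$, take the two arcs entering $i$.
- With probability $\max\{\rho_{12},\rho_{34}\}$, take at most one arc on each of the edges $12$ and $34$. Do this so that each of these four arcs is taken here with overall probability equal to its residual value.
- With probability $\max\{\rho_{23},\rho_{41}\}$, do the same on the edges $23$ and $41$.

The two maxima are attained on edges that meet at some node $i$. By (7), the probabilities therefore sum to
$$\sum_j\pi_j+\rho_{i-1,i}+\rho_{i,i+1}=1+\delta_i-\pi_i+\pi_{i+2}\le1.$$
With the remaining probability, take no arc. Each arc $(j,i)$ now occurs with probability $z(j,i)$. Node $i$ is a head with probability $z(i-1,i)+z(i+1,i)-\pi_i$, which is at most $y_i$ because $\pi_i\ge\alpha_i$. $\square$

**Lemma 2.** *For every non-negative solution $(y,z)$ of (3)–(6), the vector $x$ lies in $SFP(G)$.*

*Proof.* We show that $G$ has a random oriented star forest that fits. Then $x$ is the expected incidence vector of a random star forest.

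The blocks can be ordered so that each meets the union of the earlier ones in at most one node. By Lemma 1, it suffices to combine fitting forests $Z_1,Z_2$ of two subgraphs $H_1,H_2$ with at most one common node. If there is no common node, take them independently.

Let $v$ be the common node. Represent the events "$v$ is a head of $Z_1$" and "$v$ is a head of $Z_2$" by subintervals of $[0,y_v]$ of the appropriate lengths. Represent the events "$v$ is a tail of $Z_1$" and "$v$ is a tail of $Z_2$" by disjoint subintervals of $(y_v,1]$. This is possible by (3).

A uniform point of $[0,1]$ now prescribes whether $v$ is a head, a tail or neither in each $Z_i$. Draw each $Z_i$ conditionally on that status. The distribution of each $Z_i$ is unchanged, and $Z_1\cup Z_2$ is an oriented star forest of $H_1\cup H_2$ that fits. $\square$

We can now prove the corrected form of the main theorem of [9].

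**Theorem 3.** *For every 4-cactus $G$, the polytope $SFP(G)$ is completely described by the non-negativity inequalities and the weighted $M$-cactus inequalities (2).*

*Proof.* The inequalities are valid by Theorem 2. Conversely, let $\bar x\ge0$ satisfy all of them, and let $d\in\mathbb R^E$. Let $\omega$ be the maximum of $d^Tx$ over the non-negative solutions of (3)–(6). This linear program is feasible and bounded.

Take optimal dual multipliers $u_v$, $m(v,w)$, $\gamma_C$, $n(r,s)\ge0$ for (3), (4), (5), (6) respectively. Put $n=0$ on arcs outside 4-cycles, and define
$$\mu=m+n,\qquad \theta_{pq}=\tfrac12\gamma_C+n(r,s)+n(s,r),$$
where $pq$ and $rs$ are opposite edges of a 4-cycle $C$. Put $\theta=0$ on the other edges. Then:

- the dual constraint of $y_w$ is (W1);
- (W2) holds because $\theta_{rs}\ge\frac12\gamma_C$ and $\mu\ge n$;
- the dual constraint of $z(v,w)$ is $c(v,w)\ge d_{vw}$;
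- the dual objective value is $u(V)+\theta(E)=\omega$.

So $(u,\mu,\theta)$ is a weighting, and its inequality is $a^Tx\le\omega$ with $a\ge d$. Using Lemma 2 in the last step,
$$d^T\bar x\le a^T\bar x\le\omega\le\max\{d^Tx: x\in SFP(G)\}.$$
This holds for every $d$, so $\bar x\in SFP(G)$. $\square$

It remains to find where the unweighted statement is true. We begin with the theorem of Aider et al. on trees, which follows quickly from Lemma 2.

**Lemma 3 ([1]).** *If $G$ is a forest, then $SFP(G)$ is described by the non-negativity and $M$-tree inequalities.*

*Proof.* The $M$-tree inequalities are valid by Theorem 2, applied to the $M$-tree itself. Let $x\ge0$ satisfy them, and write $f(\tau)=x(\tau)-|M|\le0$ for each $M$-tree $\tau$.

Root each component of $G$. For a node $w$ with parent $v$, consider the $M$-trees $\tau$ that lie in the subtree rooted at $w$ and have $w$ in their core. Let $z(v,w)$ be the maximum of $0$ and all the numbers $x_{vw}+f(\tau)$. Put $z(w,v)=x_{vw}-z(v,w)\ge0$.

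Let $y_v$ be the largest value of $z$ on an arc entering $v$, or $0$ if $v$ is isolated. By Lemma 2 we need only check (3), which says that
$$x_{vw}+\sum_{t\ne w}z(v,t)\le1\qquad\text{for every arc }(v,w). \tag{8}$$

Build an $M$-tree $\tau$ with $v$ in its core and $vw$ as the edge attached at $v$. For each child $t\ne w$ of $v$ with $z(v,t)>0$, add the edge $vt$ and an $M$-tree attaining $z(v,t)$. Then
$$f(\tau)=x_{vw}-1+\sum_{\text{children } t\ne w}z(v,t).$$
If $v$ is a root or $w$ is its parent, then $f(\tau)\le0$ is (8). Otherwise $v$ has a parent $p\ne w$, and $z(p,v)\ge x_{pv}+f(\tau)$ by definition. This reads $z(v,p)+f(\tau)\le0$, which is again (8). $\square$

Let $Q$ be the graph formed by a 4-cycle $1234$ and two pendant edges $33'$ and $44'$.

**Theorem 4.** *For a connected 4-cactus $G$, the following are equivalent.*

1. *$SFP(G)$ is described by the non-negativity inequalities and some family of 0/1 inequalities.*
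2. *$G$ contains neither the paw nor $Q$ as a subgraph.*
3. *$SFP(G)$ is described by the non-negativity inequalities, the $M$-tree inequalities, and $x(C)\le2$ for the cycles $C$ of $G$.*

Thus the valid $M$-cactus inequalities and non-negativity describe $SFP(G)$ for exactly those connected 4-cactus graphs that satisfy condition 2.

*Proof.* Clearly 3 implies 1.

**1 implies 2.** Condition 1 passes to subgraphs, by setting the other variables to zero. It fails for the paw by Theorem 1.

On $Q$, take $u=1$ on the cycle and $\mu(1,2)=\mu(2,1)=\mu(3',3)=\mu(4',4)=1$, with all other parameters zero. This gives the valid inequality
$$2x_{12}+x_{23}+x_{34}+x_{14}+x_{33'}+x_{44'}\le4.$$
It is tight for $\{14,44',23,33'\}$ and for the five star forests
$$\{12,33',44'\},\quad\{12,34,33'\},\quad\{12,34,44'\},\quad\{12,14,33'\},\quad\{12,23,44'\}.$$
In any equation satisfied by all six, these five force equal coefficients on the edges other than $12$. The first forest then forces twice that coefficient on $12$. So the inequality defines a facet, and condition 1 fails for $Q$.

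**2 implies 3.** If $G$ contains a triangle, then $G$ is that triangle. Its polytope is given by $0\le x\le1$ and $x(E)\le2$, as required.

So assume that $G$ has no triangle. Since $G$ does not contain $Q$, no two adjacent nodes of a 4-cycle both have degree at least 3. Hence every 4-cycle has two opposite nodes of degree 2.

Let $a^Tx\le b$ define a facet other than a non-negativity facet. Subsets of star forests are star forests, so $a\ge0$ and $b>0$. The inequality also defines a facet of $SFP(H)$, where $H$ is the graph of the edges with $a_e>0$. We work in $H$, where every tight star forest is maximal. If $H$ is a forest, Lemma 3 applies.

Otherwise $H$ contains a cycle $C=1234$ in which nodes 2 and 4 have degree 2. Call $i\in\{1,3\}$ *blocked* in a star forest $F$ if $F\setminus C$ contains a two-edge path starting at $i$. A blocked node meets no edge of $F\cap C$. An unblocked node is the center of a possibly trivial star of $F\setminus C$. For tight $F$, maximality therefore gives three cases.

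- If neither node is blocked, then $|F\cap C|=2$, since either perfect matching of $C$ can be added to $F\setminus C$.
- If exactly one is blocked, then $F\cap C$ consists of the two edges at the other.
- If both are blocked, then $F\cap C=\emptyset$.

If the third case never occurs, every tight star forest satisfies $x(C)=2$, and the facet is $x(C)\le2$.

Suppose instead that both nodes are blocked in some tight $F$. Let $H_1$ be the edge set of the component of $H-E(C)$ containing node 1, which does not contain node 3. Let $H_3$ consist of the other edges of $H-E(C)$. If some tight $F'$ had no blocked node, then
$$(F'\cap H_1)\cup\{12,14\}\cup(F\cap H_3)\qquad\text{and}\qquad(F\cap H_1)\cup\{23,34\}\cup(F'\cap H_3)$$
would be star forests of total weight $2b+a(C\setminus F')>2b$. This contradicts validity.

So every tight star forest has a blocked node, and hence satisfies $x_{12}-x_{14}=0$. This equation is not a multiple of $a^Tx=b$, because $b>0$. That is a contradiction. $\square$

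## 4 Conclusions

The $M$-cactus inequalities do not describe the star forest polytope of every 4-cactus. Among connected 4-cactus graphs, 0/1 inequalities suffice exactly when the paw and $Q$ are absent, and in general the coefficients can grow exponentially. The weighted inequalities describe the polytope for all 4-cactus graphs. The proof consists of a construction on one block, a coupling at cut nodes, and duality.

Two questions remain. One is to characterize the weightings that define facets. The other is to find an equally explicit family for cactus graphs with longer cycles.

## References

1. M. Aider, L. Aoudia, M. Baïou, A. R. Mahjoub, and V. H. Nguyen. On the star forest polytope for trees and cycles. *RAIRO Operations Research* **53** (2019) 1763–1773.
2. M. Baïou and F. Barahona. On the integrality of some facility location polytopes. *SIAM Journal on Discrete Mathematics* **23** (2009) 665–679.
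3. M. Baïou and F. Barahona. The dominating set polytope via facility location. In: *ISCO 2014*, Lecture Notes in Computer Science 8596 (2014) 38–49.
4. E. Balas and W. R. Pulleyblank. The perfectly matchable subgraph polytope of a bipartite graph. *Networks* **13** (1983) 495–516.
5. M. Bouchakour and A. R. Mahjoub. One-node cutsets and the dominating set polytope. *Discrete Mathematics* **165/166** (1997) 101–123.
6. P. Kolman, M. Koutecký, and H. R. Tiwary. Extension complexity, MSO logic, and treewidth. arXiv:1507.04907 (2015).
7. C. T. Nguyen, J. Shen, M. Hou, L. Sheng, W. Miller, and L. Zhang. Approximating the spanning star forest problem and its application to genomic sequence alignment. *SIAM Journal on Computing* **38** (2008) 946–962.
8. V. H. Nguyen. The maximum weight spanning star forest problem on cactus graphs. *Discrete Mathematics, Algorithms and Applications* **7** (2015) 1550018.
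9. T. L. Nguyen, V. H. Nguyen, M. H. Nguyen, and T. V. T. Vu. On the star forest polytope for 4-cactus graphs.
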